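\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Competitive Search with a Faulty Satnav on Trees: Approximating Every Smooth Symmetric Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $n$ Searchers race to a treasure, guided by common pointers of reliability $p$. Each chooses the trust probability with which to follow them. On a star, Alpern and Broom (2026) found a unique symmetric equilibrium trust, which exceeds $p$ and increases with $p$, and they proposed extending the analysis to trees. We show that trees are instead universal. Up to a positive scale factor and an arbitrarily small error, every smooth symmetric zero-sum game on the unit interval, played between all pairs of Searchers, is the search game on some finite tree with unit edges. (Near trusts $0$ and $1$ the approximation is one-sided.) A single tree serves for all $n$ up to a given $N$ and all $p$ in a given compact subinterval of $(0,1)$, and the game may depend on $n$ and continuously on $p$. Over this range there may be no symmetric equilibrium in pure trusts, and the mixed ones can be forced close to any prescribed continuous family of distributions. Alternatively, there can be a unique pure symmetric equilibrium close to any prescribed continuous function of $p$, chosen separately for each $n$. The trees have very large degrees.
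\end{abstract}

\section{Introduction}

We study a race among $n$ Searchers who start at the same node of a network and look for a treasure at a node $H$. Those who get there first share it. Every branch node carries a pointer, fixed for the whole game and seen by everyone, which shows the way to $H$ with \textit{reliability} $p$. A strategy is a \textit{trust} $q$, the probability of obeying the pointer at each visit to a branch node.

Alpern and Broom (2026) solved this game on a star. There is exactly one symmetric equilibrium trust $\bar q$. It is larger than $p$, increases with $p$, eventually decreases with $n$, and tends to $p$ as $n\to\infty$, a limit known as \textit{probability matching}. They close by expressing the hope that the solution can be carried from stars to trees. There is good reason to try, since for a lone Searcher minimizing expected time Alpern (2023) showed that a tree can be solved one star at a time.

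Our main result, Theorem 1, shows how far such an extension can go. Fix a bound $N$ on the number of Searchers and a compact interval of reliabilities. For each $n\le N$ choose any smooth antisymmetric function $K_n(r,q;p)$ of two trusts. Then there is one tree with unit edges, and a constant $\eta>0$, for which the first Searcher's payoff is
\[
\frac1n+\eta\Big(\sum_{j=2}^n K_n(q_1,q_j;p)+\text{error}\Big).
\]
The error and its first two derivatives are as small as we wish away from trusts $0$ and $1$. Near those trusts we have the one-sided bounds needed to identify equilibria. With two Searchers and interior trusts, the payoff minus $1/2$ is always antisymmetric. So, up to scale and approximation, the rule that the shares add up to one is the only restriction that trees place on the two person game.

We draw two consequences, each valid over the whole chosen range of $n$ and $p$. Theorem 2 says that the mixed symmetric equilibria can be placed near any prescribed distribution of trusts. In particular, an equilibrium in the sense of Alpern and Broom need not exist. Theorem 3 says that when such an equilibrium does exist, and is unique and strict, it can still approximate any continuous function of $p$, with an unrelated function for each $n$. The scale $\eta$ in these results may be tiny. Theorem 4 shows that a curve which does not depend on $n$ can be enforced by payoff differences of fixed size. The bound $N$ is necessary: on any fixed tree, pure symmetric equilibria must approach probability matching as $n\to\infty$ (Proposition 1).

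The reason competition differs so much from lone search is that a race rewards rank. Our trees have side roads ending in traps of very different sizes, and a Searcher's rank is decided by the worst trap he falls into. The chance of falling in can be made to rise or to fall with trust, according to where one special node is placed on the side road. These two kinds of side road turn out to generate everything.

\section{Literature Review}

Two bodies of work are relevant, one for the model and one for the type of theorem.

\subsection{Literature on Search with Unreliable Pointers}

The faulty satnav model is due to Alpern (2023). His Theorem 5 shows that on a tree, a lone Searcher who may vary his trust with the degree should use at each node the optimal trust for the corresponding star. Alpern and Broom (2026) is the work closest to ours. Boczkowski et al.\ (2016) study the cost of searching trees with permanently noisy advice. Races between searchers go back to Nakai (1986); see also Korman and Rodeh (2018) and Duvocelle et al.\ (2020). As an intermediate step we use a winner-take-all game in the sense of Alpern and Howard (2017). Each Searcher performs a random walk in a random environment, and our use of traps and electrical resistances is standard in that subject (Solomon, 1975; Lyons and Pemantle, 1992).

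\subsection{Literature on Games with Prescribed Solutions}

Glicksberg and Gross (1951) constructed continuous zero-sum games with any given unique solution, and Gale and Gross (1958) treated separable and polynomial games. The function $K$ in our proof of Theorem 2 is a symmetric construction in their style. Every finite tournament can be realized by intransitive dice (Moon and Moser, 1967; Akin, 2019). From the dice literature we take the idea of perturbing a common distribution and reading off who wins from an antisymmetric bilinear form; see Akin (2019) and Sah and Sawhney (2023). In these works the payoffs or the distributions are at the designer's disposal. Here only an unweighted tree may be chosen, and it must serve many values of $n$ and $p$ at once. In spirit the result resembles the Sonnenschein--Mantel--Debreu theorem on excess demand (Debreu, 1974).

\section{Competitive Search on Trees}

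The network is a finite tree with unit edges. The Searchers start at a common branch node and $H$ is a leaf. At a branch node of degree $k+1$ the pointer is \textit{correct}, meaning directed towards $H$, with probability $p$. It shows each other edge with probability $(1-p)/k$. Different nodes are independent. A Searcher with trust $q$ takes the indicated edge with probability $q$ and each other edge with probability $(1-q)/k$, and turns back at leaves other than $H$. All Searchers move one edge per period, independently given the pointers. The first arrivers share a unit prize equally, and if nobody arrives nobody is paid. We write $R_n(q_1,\dots,q_n)$ for the expected payoff of Searcher 1, usually suppressing $p$.

\medskip
\textbf{Definition}: A trust $q\in[0,1]$ is a \textit{pure symmetric equilibrium} if $r=q$ maximizes $R_n(r,q,\dots,q)$ over $[0,1]$. It is \textit{strict} if it is the only maximizer. A distribution $\nu$ on $[0,1]$ is a \textit{mixed symmetric equilibrium} if it is a best reply when the other Searchers draw their trusts independently from $\nu$ at the start.
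\medskip

When all use the same strategy each receives at most $1/n$, and exactly $1/n$ if the trusts lie in $(0,1)$. Throughout we fix $N\ge2$ and a compact interval $I\subset(0,1)$, and put
\[
y=1-p,\qquad x=\frac q{1-q},\qquad \ell_c(q)=\frac{q}{q+c(1-q)}=\frac{x}{x+c}\quad(c>0).
\]
From Section 3.2 on, all estimates are uniform in $2\le n\le N$ and $p\in I$.

For a function of the trusts on a cube, $\|f\|_i$ is the largest absolute value of a partial derivative of order between $0$ and $i$. We use the standard interpolation inequality
\begin{equation}\label{interp}
\|f\|_2\le C\,\|f\|_0^{1/3}\,\|f\|_3^{2/3},
\end{equation}
where $C$ depends only on the cube.

\medskip
\textbf{Definition}: Let $0<\varepsilon<1/2$ and $J=[\varepsilon,1-\varepsilon]$. A function $e$ on $[0,1]^n$ is \textit{$\varepsilon$-small} if
\begin{enumerate}
\item[(i)] $\|e\|_2\le\varepsilon$ on $J^n$;
\item[(ii)] $e\ge-\varepsilon$ whenever $q_1\in J$;
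\item[(iii)] $e\le\varepsilon$ whenever $q_2,\dots,q_n\in J$.
\end{enumerate}
A family of functions $\Phi_n(q_1,\dots,q_n;p)$ is \textit{imitable} if for every $\varepsilon$ there is a tree on which $R_n-\Phi_n$ is $\varepsilon$-small for all $2\le n\le N$ and $p\in I$.
\medskip

A limit of imitable families, in the norm $\|\cdot\|_2$ on $[0,1]^n$ and uniformly in $p$, is again imitable.

\subsection{Probability Matching is the Only Possible Limit}

We first record the part of the star solution that survives. The argument extends Proposition 1 of Alpern and Broom (2026), and is related to the competitive optimality of proportional betting (Bell and Cover, 1980).

\begin{proposition}
Fix a tree and $0<p<1$. If $q^{(n)}$ is a pure symmetric equilibrium for each $n$ in an infinite set, then $q^{(n)}\to p$ along that set.
\end{proposition}

\begin{proof}
Let $D$ be the distance from the start to $H$. Given the pointers, let $a(q)$ be the probability that trust $q$ leads to $H$ in $D$ steps. By Jensen's inequality, deviating to trust $p$ earns at least $\E[a(p)/(1+(n-1)a(q^{(n)}))]$, and this cannot exceed $1/n$. So any limit point $q$ satisfies
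\[
1\ge\E\frac{a(p)}{a(q)}=\Big(\frac{p^2}q+\frac{(1-p)^2}{1-q}\Big)^D=\Big(1+\frac{(p-q)^2}{q(1-q)}\Big)^D,
\]
where the right side is infinite for $q\in\{0,1\}$. Hence $q=p$.
\end{proof}

\subsection{Trees Can Imitate an Elimination Game}

We shall let degrees tend to infinity, so we need a bound on derivatives that does not involve them. In this subsection $J=[\varepsilon,1-\varepsilon]$ is fixed.

\begin{lemma}\label{deriv}
On a tree with $b$ branch nodes, $\|R_n\|_3\le Cb^{3n}$ on $J^n$, where $C$ depends only on $n$ and $\varepsilon$.
\end{lemma}

\begin{proof}
Fix the pointers. At each branch node, merge the adjacent leaves other than $H$ into one state. The joint position of the Searchers is a Markov chain with at most $d=(2b)^n$ transient states, absorbed when someone reaches $H$. Each transition probability is a product over $j$ of factors $\alpha q_j+\beta(1-q_j)$ with $\alpha,\beta\ge0$.

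We use the forest formula for absorption probabilities (Freidlin and Wentzell, 1984, Chapter 6, Section 3). A forest chooses one transition out of each transient state, without creating a cycle, and its weight is the product of their probabilities. The probability of absorption in a given state is the weight of the forests leading there from the start, divided by the weight of all forests.

The payoff is therefore $A/B$ with $0\le A\le B$, where $A$ and $B$ are nonnegative combinations of products $\prod_jq_j^{a_j}(1-q_j)^{d_j}$ with $a_j+d_j\le d$. On $J^n$, a derivative of order $i$ of such a product is at most $(d/\varepsilon)^i$ times the product in absolute value. The same holds for $A$ and $B$, so the quotient rule bounds the derivatives of $A/B$ of order $i\le3$ by $C(d/\varepsilon)^i$. Now average over the pointers.
\end{proof}

A \textit{spur} is a triple of integers $(u,v,k)$ with $u,v\ge1$ and $k\ge2$. It will describe a side road. Take an infinite list of spurs containing only finitely many different triples. The \textit{elimination game} of the list is as follows. Nature first draws an \textit{environment}, common to all players. For each spur, and with all choices independent:
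\begin{itemize}
\item the spur is \textit{open} with probability $y^{u+v-1}$;
\item an integer $w\ge0$ is drawn with $\Pr(w=i)=py^i$;
\item a function $\rho$ of the trust is drawn, equal to $kx$, $1/(kx)$ or $1$ with respective probabilities $p$, $y/k$ and $y(1-1/k)$.
\end{itemize}
Put
\begin{equation}\label{pi}
\pi(q)=\mathbf 1_{\{\text{open}\}}\frac{w}{w+u+\rho v},\qquad \kappa(q)=\frac{(1-q)\rho}{w+u+\rho v},
\end{equation}
with $\pi$ extended to $q=0,1$ by continuity. Given the environment, spur $i$ \textit{catches} player $j$ with probability $\pi_i(q_j)$, independently over $i$ and $j$. Let $X_j$ be the first spur to catch player $j$. The largest $X_j$ wins. Players tied at spur $i$ win with probabilities proportional to $\kappa_i(q_j)$.

The means $\E\pi_i(q)$ are bounded below, uniformly in $i$ and $q\in[0,1]$, because of the case $\rho=1$. Hence
\begin{equation}\label{tail}
\Pr(X_j>m)\le e^{-c_0m}
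\end{equation}
for some $c_0>0$ depending on the list. Let $\Psi_n$ be the probability that player 1 wins, defined on $(0,1)^n$. It lies between
\[
\Psi_n^-=\Pr\big(X_1>\max_{j\ge2}X_j\big)\quad\text{and}\quad\Psi_n^+=\Pr\big(X_1\ge\max_{j\ge2}X_j\big),
\]
which are defined on all of $[0,1]^n$.

\begin{lemma}\label{psi}
On $J^n$, $\|\Psi_n\|_3$ is bounded by a constant depending only on $n$ and $\varepsilon$, and not on the list.
\end{lemma}

\begin{proof}
Fix the environment. In this proof ``derivatives'' are those of orders one to three. For $A,B\ge0$ not both zero, $\log(A+B\rho)$ has bounded derivatives in $\log x$, uniformly in $A$, $B$ and $k$. It therefore has bounded derivatives in $q\in J$. So $\log\kappa$ has bounded derivatives, and hence so do the tie-breaking probabilities.

If $\pi$ is not identically zero, then $\log\pi$ and $\xi=\log(\pi/(1-\pi))=\log w-\log(u+\rho v)$ also have bounded derivatives. It follows that the derivatives of $\log(1-\pi)=-\log(1+e^\xi)$ are bounded by $C\pi$. Thus the derivatives of
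\[
\Pr(X=i\mid\text{environment})=\pi_i\prod_{l<i}(1-\pi_l)
\]
are bounded by $C(1+Z_i)^3$ times this probability, where $Z_i=\sum_{l<i}\pi_l$.

To have $Z_X>z$, a player must escape an initial block of spurs whose $\pi_l$ sum to more than $z$. This has conditional probability at most $e^{-z}$, so the conditional mean of $(1+Z_X)^3$ is bounded by an absolute constant. Now write $\Psi_n$ as a sum over the values of $(X_1,\dots,X_n)$ and differentiate term by term, which is justified by (\ref{tail}) and $Z_i\le i$. Conditional independence of the players gives the bound.
\end{proof}

\begin{lemma}\label{tree}
For every list and every $\tau>0$ there is a tree such that $\|R_n-\Psi_n\|_2\le\tau$ on $J^n$, $R_n\ge\Psi_n^--\tau$ whenever $q_1\in J$, and $R_n\le\Psi_n^++\tau$ whenever $q_2,\dots,q_n\in J$.
\end{lemma}

\begin{proof}
\textit{The tree.} Take large integers $m$ and $M$. The \textit{main road} is a path of $m^2$ nodes followed by $H$, and the Searchers start at its first node. Divide these nodes into $m$ consecutive stretches of $m$ nodes. The first node of stretch $i$ is \textit{junction} $i$. If the $i$th spur is $(u,v,k)$, attach to junction $i$ a path with $u+v$ edges. Its node at distance $u$ from the junction is the \textit{gate}, and its far end is the \textit{trap}. Call the tree built so far the \textit{skeleton}, and call its nodes other than gates, traps and $H$ \textit{plain}. Finally add leaves so that each gate has its degree $k+1$, each plain node has degree $M+1$, and trap $i$ has degree $M_i+1$, where
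\[
M_i=M^{m+2-i}.
\]
We let $M\to\infty$ with $m$ fixed, and afterwards take $m$ large.

\textit{The pointers.} Call a node \textit{idle} if it points to an added leaf. A plain node or a trap is correct with probability $p$ and idle with probability tending to $y$. Declare a spur open if its trap and its $u+v-2$ plain nodes (not counting the junction) are all idle. The \textit{valve} of a stretch is its first correct node, and $w$ is the number of nodes of the stretch before the valve. At a gate let $\rho$ be the probability of stepping towards the junction divided by that of stepping towards the trap. This ratio has exactly the law specified above.

We can therefore couple the pointers with the environment so that the following hold outside an event of probability at most $my^m+p^{m^2}+o(1)$. Every plain node is correct or idle, every stretch has a valve, the main road has an idle node, and the variables just defined agree with those of the first $m$ spurs of the environment. Fix such pointers. Let $T$ denote a Searcher's arrival time at $H$.

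\textit{Being caught.} Let $0<q<1$. Say that spur $i$ catches the Searcher if it is open and he visits its trap between his first arrival at junction $i$ and his first arrival at valve $i$. For different $i$ these events are independent, by the strong Markov property.

Suppose the spur is open and $w\ge1$. Excursions to added leaves, or backwards from junction $i$, return to where they began and can be ignored. At an idle node all skeleton edges are equally likely. So the path from valve to trap acts as $w+u$ unit resistances followed by $v$ resistances equal to $\rho$, with the junction at distance $w$ from the valve. The gambler's ruin formula gives the probability of being caught as $\pi_i(q)$ in (\ref{pi}). It also shows that a visit to the trap is the last one before the valve is reached with probability
\begin{equation}\label{escape}
\frac{1-q}{M_i}\cdot\frac{\rho}{w+u+\rho v}=\frac{\kappa_i(q)}{M_i}.
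\end{equation}
We may thus identify the first spur that catches the Searcher with $X$, whenever $X\le m$.

\textit{A lower bound for all trusts.} A step from an idle trap follows the skeleton with probability at most $1/M_i$. So, outside an event of probability $O(M^{-1/2})$,
\begin{equation}\label{lower}
X=i\le m\quad\text{implies}\quad T\ge M_i/\sqrt M .
\end{equation}
Trust $0$ never passes a correct node of the main road and trust $1$ never passes an idle one, so for these trusts $T=\infty$. Give such a Searcher an auxiliary $X$ with the conditional law it has in the elimination game. Then (\ref{lower}) holds uniformly for $q\in[0,1]$.

\textit{The arrival time for $q\in J$.} Watch the Searcher only when he crosses a skeleton edge. From every node the chance that his next crossing is towards $H$ is bounded below, independently of $M$. So the number of crossings is bounded in probability. At a correct plain node the next crossing is away from $H$ with probability $O(1/M)$. Hence, with probability tending to one, he never makes such a crossing. In that case he never goes back from a valve, and he visits an idle trap only if its spur catches him.

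A stay between crossings has mean length $O(M_l)$ at an idle trap $l$, and $O(M)$ anywhere else. So on the event $X=i\le m$ we have $T=2G+O(M_i/M)$ in probability, where $G$ counts the visits to trap $i$ before valve $i$ is reached. By (\ref{escape}), $G$ is geometric. Given $X=i$, therefore, $T/(2M_i)$ converges in law to an exponential variable of rate $\kappa_i(q)$, uniformly in $q\in J$.

\textit{Comparing payoffs.} Suppose all $X_j\le m$. By the last paragraph and (\ref{lower}), with probability tending to one a Searcher with trust in $J$ arrives before every Searcher with a smaller $X$. Among Searchers with trusts in $J$ and the same $X=i$, the limiting chances of arriving first are proportional to the rates $\kappa_i(q_j)$.

Using (\ref{tail}), we can now choose $M$ for each $m$ so that $\|R_n-\Psi_n\|_0\le Ce^{-c_1m}$ on $J^n$, and so that the two one-sided inequalities hold with the same error. Here $C$ and $c_1>0$ do not depend on $m$. The tree has $O(m^2)$ branch nodes, so Lemmas \ref{deriv} and \ref{psi} give $\|R_n-\Psi_n\|_3=O(m^{6n})$. By (\ref{interp}), $\|R_n-\Psi_n\|_2\to0$ as $m\to\infty$.
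\end{proof}

\subsection{Two Kinds of Spur Generate a Large Class of Contests}

We next pass to a continuous game. Let
\[
\Lambda(q,s)=\sum_{\gamma=1}^{\Gamma}h_\gamma(q,p)\,s^\gamma,\qquad h_1>0,\quad h_\gamma\ge0 .
\]
In the \textit{contest} $\Lambda$, the players receive independent scores with distribution functions $F_j(s)=1-e^{-\Lambda(q_j,s)}$, $s\ge0$, and the highest score wins. Player 1 receives
\begin{equation}\label{contest}
\Phi_n=\int_0^\infty F_2\cdots F_n\,dF_1 .
\end{equation}
This is a smooth function of the coefficients $h_\gamma(q_j,p)$, because every derivative of the integrand is bounded by a polynomial in $s$ times $e^{-h_1(q_1,p)s}$.

Let $\mathcal C$ be the set of finite nonnegative combinations of the functions
\[
y^j,\qquad y^j\big(1/p-\ell_c(q)\big),\qquad y^j\big(1/c+\ell_c(q)\big)\qquad(j=0,1,2,\dots;\ c>0).
\]
Its nonzero members are strictly positive on $[0,1]\times I$.

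\begin{proposition}\label{imitate}
If $h_1,\dots,h_\Gamma\in\mathcal C$ and $h_1\neq0$, then the payoffs of the contest $\Lambda$ are imitable.
\end{proposition}

\begin{proof}
We first treat a different class of contests. Put
\[
g_c^-=\frac yp\,(1-p\,\ell_c),\qquad g_c^+=\frac{y^2}p\,(1+c\,\ell_c).
\]
Suppose that $\Lambda$ is a finite sum of terms $a\,s^\gamma y^jg_c^\pm$ with $a>0$, at least one of which has $\gamma=1$. Fix $J=[\varepsilon,1-\varepsilon]$.

\textit{The list.} Let $L\to\infty$ and $k=\lfloor\sqrt L\rfloor$. To each term associate a spur with $u+v=d+1$, where $d=\gamma L+j$. For $g_c^-$ take $v=\lceil d/(ck)\rceil$, so that the gate is near the trap. For $g_c^+$ take $u=\lceil d/(ck)\rceil$, so that the gate is near the junction. Make infinitely many copies of this spur, with labels $(i/(ad))^{1/\gamma}$ for $i=1,2,\dots$. List the copies from all terms in order of their labels $t_1\le t_2\le\cdots$. The list does not depend on $p$.

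\textit{One spur.} In both cases $u\to\infty$. Since $\E w=y/p$ and $\E w^2$ is bounded, (\ref{pi}) gives, uniformly in $q\in[0,1]$,
\begin{equation}\label{moments}
\E\pi=(1+o(1))\,\frac{y^d}d\cdot\frac yp\,\psi,\qquad \E\pi^2\le\frac Cu\,\E\pi,
\end{equation}
where
\[
\psi=\E\frac d{u+\rho v}=\frac{pd}{u+kxv}+\frac{yd}{ku+v/x}+y\Big(1-\frac1k\Big)\frac d{d+1}.
\]
If the gate is near the trap, the three terms tend to $p(1-\ell_c)$, $0$ and $y$, uniformly on $[0,1]$. If it is near the junction, the last two tend to $yc\,\ell_c$ and $y$ uniformly on $[0,1]$, while the first is nonnegative and tends to $0$ uniformly on $J$. So $(y/p)\psi\to g_c^\pm$ uniformly on $J$, and $(y/p)\psi\ge g_c^\pm-o(1)$ uniformly on $[0,1]$.

\textit{Many spurs.} Give player $j$ the score $Y_j=y^Lt_{X_j}$. Fix $s>0$ and let $Z$ be the sum of $\pi_i(q)$ over the spurs with $t_i\le sy^{-L}$. Each term of $\Lambda$ supplies $\lfloor ad\,s^\gamma y^{-\gamma L}\rfloor$ of these spurs. Since $d=\gamma L+j$, (\ref{moments}) shows that $\E Z\to\Lambda(q,s)$ on $J$ and $\E Z\ge\Lambda(q,s)-o(1)$ on $[0,1]$. Also
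\[
\operatorname{Var}Z\le\sum\E\pi_i^2=o(1)\,\E Z .
\]
Given the environment, the chance of a score above $s$ is $\prod(1-\pi_i)$, which lies between $e^{-Z}-\sum\pi_i^2$ and $e^{-Z}$. By Chebyshev's inequality this chance converges in probability to $e^{-\Lambda(q,s)}$ for $q\in J$. For all $q\in[0,1]$ it is at most $e^{-\Lambda(q,s)}+o(1)$ in probability. Both statements are uniform in $q$. They also hold simultaneously for all $s$, because the functions are monotone in $s$ and the limits are equicontinuous on $[0,\infty]$.

The scores are conditionally independent and the limiting laws have no atoms. Hence
\begin{align*}
\Psi_n^-&\ge\Pr\big(Y_1>\max_{j\ge2}Y_j\big)\ge\Phi_n-o(1)&&\text{if }q_1\in J,\\
\Psi_n^+&\le\Pr\big(Y_1\ge\max_{j\ge2}Y_j\big)\le\Phi_n+o(1)&&\text{if }q_2,\dots,q_n\in J .
\end{align*}
In particular $\|\Psi_n-\Phi_n\|_0\to0$ on $J^n$. Lemma \ref{psi} and (\ref{interp}) improve this to $\|\Psi_n-\Phi_n\|_2\to0$. Lemma \ref{tree} now shows that the contest is imitable.

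\textit{Passing to $\mathcal C$.} Let $\mathcal D$ be the closed convex cone generated by the functions $y^jg_c^\pm$, in the norm $\sup_{p\in I}\|\cdot\|_2$ on $[0,1]$. By taking limits, every contest with coefficients in $\mathcal D$ and positive first coefficient is imitable. The cone $\mathcal D$ is stable under multiplication by $y$, and hence by $1/p=\sum_{i\ge0}y^i$. It contains
\[
\frac yp\,g_c^-=\frac{y^2}p\Big(\frac1p-\ell_c\Big)\qquad\text{and}\qquad\frac1c\,g_c^+=\frac{y^2}p\Big(\frac1c+\ell_c\Big).
\]
For $c=1$ their sum is $\beta=(y^2/p)(1+1/p)$. It follows that $\beta\mathcal C\subset\mathcal D$ and $\beta\mathcal D\subset\mathcal D$. So if all $h_\gamma\in\mathcal C$, the contest $\Lambda(q,\beta s)$ has coefficients $\beta^\gamma h_\gamma\in\mathcal D$. It has the same payoffs as $\Lambda$, since all scores are divided by the same number.
\end{proof}

\subsection{Every Smooth Symmetric Zero-Sum Game Can Be Approximated}

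A \textit{kernel} is a function $K(r,q;p)$ on $[0,1]^2\times I$ with $K(r,q;p)=-K(q,r;p)$, whose partial derivatives in $(r,q)$ of orders $0$, $1$ and $2$ are jointly continuous. For each $p$ it is the payoff of a symmetric zero-sum game. We can now state the main result.

\begin{theorem}\label{main}
Let $K_2,\dots,K_N$ be kernels and let $0<\varepsilon<1/2$. There are a finite tree with unit edges and a number $\eta>0$ such that, for all $2\le n\le N$ and all $p\in I$, the function
\[
\frac{R_n(q_1,\dots,q_n)-1/n}{\eta}-\sum_{j=2}^nK_n(q_1,q_j;p)
\]
is $\varepsilon$-small.
\end{theorem}

The idea is to perturb the contest in which every score has distribution function $F_0(s)=1-e^{-s}$. We arrange that the perturbation has no first order effect on payoffs. The second order effect has a symmetric part and an antisymmetric part, and rapid oscillation removes the symmetric part.

Let $\mathcal E$ be the space of functions $e^{-s}Q(s)$, where $Q$ is a polynomial with $Q(0)=0$. Define
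\[
m_n(f)=\int_0^\infty F_0^{n-2}f\,dF_0,\qquad \omega_n(f,\tilde f)=\frac12\int_0^\infty F_0^{n-2}\,(f'\tilde f-f\tilde f')\,ds .
\]

\begin{lemma}\label{osc}
The functionals $m_2,\dots,m_N$ are linearly independent on $\mathcal E$. Moreover, given $n_1,\dots,n_t\in\{2,\dots,N\}$ and $\tau>0$, there are $f_1,\tilde f_1,\dots,f_t,\tilde f_t\in\mathcal E$ with $L^2$ norms at most $\tau$ such that, for $2\le n\le N$:
\begin{enumerate}
\item[(a)] $m_n$ vanishes on all of them;
\item[(b)] $|\omega_n(f_i,\tilde f_i)-\mathbf 1_{\{n=n_i\}}|\le\tau$;
\item[(c)] $|\omega_n|\le\tau$ on any two of them with different indices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Sobolev space of functions with $f,f'\in L^2(0,\infty)$ and $f(0)=0$. Both $m_n$ and $\omega_n$ are continuous on $\mathcal H$. The map $f\mapsto f+f'$ is an isometry from $\mathcal H$ into $L^2$. It sends $\mathcal E$ onto the space of all polynomials times $e^{-s}$, which is dense by completeness of the Laguerre functions. So $\mathcal E$ is dense in $\mathcal H$. The powers of $F_0$ are linearly independent on every interval, so the $m_n$ are independent on $\mathcal H$ and hence on $\mathcal E$. Choose $e_2,\dots,e_N\in\mathcal E$ with $m_n(e_l)=\mathbf 1_{\{n=l\}}$.

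Take $t$ disjoint bounded open intervals in $(0,\infty)$. In the $i$th choose smooth compactly supported functions $A_i$ and $\chi_i$, with $\chi_i=1$ on the support of $A_i$ and
\[
\frac12\int F_0^{n-2}A_i\,ds=\mathbf 1_{\{n=n_i\}}\qquad(2\le n\le N).
\]
This is possible by the same linear independence. Put
\[
f_i=\lambda^{-1/2}A_i\sin\lambda s,\qquad\tilde f_i=\lambda^{-1/2}\chi_i\cos\lambda s .
\]
As $\lambda\to\infty$ these functions stay bounded in $\mathcal H$ and tend to zero in $L^2$. Also $f_i'\tilde f_i-f_i\tilde f_i'=A_i+O(1/\lambda)$, and functions with different indices have disjoint supports. So (b) and (c) hold with errors tending to zero.

Replace each function by a member $f$ of $\mathcal E$ within distance $1/\lambda$ in $\mathcal H$, and then by $f-\sum_nm_n(f)e_n$. This gives (a). Since $|m_n(f)|\le\|f\|_{L^2}\to0$, the total change tends to zero in $\mathcal H$. So any large $\lambda$ will do.
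\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal V$ be the linear span of the functions $y^j$ and $y^j\ell_c$. Each signed generator $\pm y^j$, $\pm y^j\ell_c$ enters $\mathcal C$ after adding one of $y^j$, $y^j/c$, $y^j/p$. Thus
\begin{equation}\label{shift}
\text{for each }\alpha\in\mathcal V\text{ there is a continuous }b(p)\ge0\text{ with }b+\alpha\in\mathcal C .
\end{equation}
Near $c=1$ we have $\ell_c=\sum_{i\ge0}(1-c)^iq(1-q)^i$. Taking difference quotients in $c$, we see that the closure of $\mathcal V$ in the norm $\sup_p\|\cdot\|_2$ contains every $y^jq(1-q)^i$. It therefore contains all polynomials in $(q,p)$, and so all functions whose $q$-derivatives up to order two are jointly continuous.

Approximate each $K_n$ by a polynomial in this norm, antisymmetrize, and approximate the factors of each monomial from $\mathcal V$. We may then assume that
\[
K_n(r,q)=\sum_{i:\,n_i=n}\big(\alpha_i(r)\tilde\alpha_i(q)-\tilde\alpha_i(r)\alpha_i(q)\big),
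\]
for finitely many $\alpha_i,\tilde\alpha_i\in\mathcal V$ and $n_i\in\{2,\dots,N\}$. Take the functions of Lemma \ref{osc} and put
\[
f_q(s)=\sum_i\big(\alpha_i(q)f_i(s)+\tilde\alpha_i(q)\tilde f_i(s)\big),\qquad g(q,s)=e^sf_q(s).
\]
Below, error terms are measured in $\|\cdot\|_2$ on the full cube. The constants in $O(\tau)$ and $O(\tau^2)$ depend only on $N$ and the $\alpha_i,\tilde\alpha_i$. We have
\begin{equation}\label{forms}
m_n(f_q)=0,\qquad\omega_n(f_r,f_q)=K_n(r,q)+O(\tau),
\end{equation}
and, for $n\ge3$,
\begin{equation}\label{sym}
\int F_0^{n-3}f_rf_q\,dF_0=O(\tau^2).
\end{equation}

The function $g$ is a polynomial in $s$ with no constant term and with coefficients in $\mathcal V$. Let $\tilde g$ be another such polynomial, to be chosen below. By (\ref{shift}) there are polynomials $B(s)$ and $\tilde B(s)$, with no constant terms and with nonnegative coefficients depending only on $p$, such that $B+g$ and $\tilde B+\tilde g$ have coefficients in $\mathcal C$. By Proposition \ref{imitate}, for every $0<\delta<1$ the contest
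\[
\Lambda=s+\delta(B+g)+\delta^2(\tilde B+\tilde g)
\]
is imitable.

Write its score distribution for trust $q$ as $F+E_q$, where $F=1-\exp(-s-\delta B-\delta^2\tilde B)$ does not depend on $q$. Then $E_q$ vanishes at $0$ and $\infty$, and
\begin{align*}
F&=F_0+\delta e^{-s}B+O(\delta^2),\\
E_q&=\delta f_q+\delta^2e^{-s}\big(\tilde g-Bg-g^2/2\big)+O(\delta^3).
\end{align*}
Both exponents are at least $s$. So the constants in these remainders, and in their derivatives in $q$ and $s$, are bounded by a polynomial times $e^{-s}$, and we may integrate the expansions.

Expand (\ref{contest}) in the functions $E_{q_j}$. The constant term is $1/n$. After an integration by parts the linear terms are
\[
\sum_{j\ge2}\big(U_n(q_j)-U_n(q_1)\big),\qquad U_n(q)=\int F^{n-2}E_q\,dF .
\]
Since $m_n(f_q)=0$, we have
\[
U_n(q)=\delta^2\big(m_n(e^{-s}\tilde g)+W_n(q)\big)+O(\delta^3).
\]
Here $W_n$ is smooth in $q$, with derivatives continuous in $p$, and is determined by $g$ and $B$ alone. Choose $\tilde W_n\in\mathcal V$ within $\tau$ of $W_n$, and set $\tilde g=-\sum_n\tilde W_n(q)\,e^se_n(s)$, where the $e_n\in\mathcal E$ are dual to the $m_n$. The linear terms are then $\delta^2O(\tau)+O(\delta^3)$.

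Up to $O(\delta^3)$, the quadratic terms are $\delta^2$ times
\[
\sum_{j\ge2}\int F_0^{n-2}f_{q_j}f_{q_1}'\,ds+\sum_{2\le j<l}\int F_0^{n-3}f_{q_j}f_{q_l}\,dF_0 .
\]
Integration by parts gives
\[
\int F_0^{n-2}f_{q_j}f_{q_1}'\,ds=\omega_n(f_{q_1},f_{q_j})-\frac{n-2}2\int F_0^{n-3}f_{q_1}f_{q_j}\,dF_0 ,
\]
where the integrals containing $F_0^{n-3}$ are absent when $n=2$. All higher terms are $O(\delta^3)$. By (\ref{forms}) and (\ref{sym}),
\[
\frac{\Phi_n-1/n}{\delta^2}=\sum_{j\ge2}K_n(q_1,q_j)+O(\tau)+O(\delta).
\]
Choose first $\tau$ and then $\delta$ so that the error is at most $\varepsilon/2$. Put $\eta=\delta^2$ and take a tree on which $R_n-\Phi_n$ is $(\varepsilon\eta/2)$-small.
\end{proof}

All branch nodes in the construction can be given degree as large as we like. So the standing assumption of Alpern and Broom, that a pointer is better than a random guess, can be met at every node.

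\subsection{Equilibrium May Require Any Distribution of Trusts}

On a star all Searchers can settle on one trust. We now show that a tree can force them to randomize, in any manner we choose. Distances between distributions on $[0,1]$ are in the Wasserstein metric, the largest difference between the means of a $1$-Lipschitz function.

\begin{theorem}
For $2\le n\le N$ and $p\in I$ let $\mu_{n,p}$ be a distribution on $[0,1]$, continuous in $p$. For every $\varepsilon>0$ there is a tree on which, for all these $n$ and $p$, a mixed symmetric equilibrium exists and every mixed symmetric equilibrium is within $\varepsilon$ of $\mu_{n,p}$. In particular, there is a tree with no pure symmetric equilibrium for any $2\le n\le N$ and $p\in I$.
\end{theorem}

\begin{proof}
Take a small $a>0$. Project each $\mu_{n,p}$ onto $J_0=[2a,1-2a]$ and mix in a little of the uniform distribution on $J_0$. This gives a distribution $\mu$, continuous in $p$ and within $\varepsilon/2$ of $\mu_{n,p}$, whose support is exactly $J_0$.

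The $1$-Lipschitz functions can be approximated uniformly by polynomials of a fixed degree. So there is an $m$ such that distributions with the same first $2m$ moments are within $\varepsilon/4$ of each other. Put $z_i(q)=q^i-\int t^i\,d\mu(t)$ and $V(q)=\operatorname{dist}(q,J_0)^3$, and define the kernel
\[
K_n(r,q)=V(q)-V(r)+\sum_{i=1}^m\big(z_{2i-1}(r)z_{2i}(q)-z_{2i}(r)z_{2i-1}(q)\big).
\]
Write $K_n(r,\nu)=\int K_n(r,q)\,d\nu(q)$.

Suppose $K_n(r,\nu)\le0$ for all $r$. Integrating against $\mu$ gives $\int V\,d\nu=0$. On $J_0$ the function $K_n(\cdot,\nu)$ is then a nonpositive polynomial with $\mu$-mean zero, so it vanishes. The $z_i$ are linearly independent, so $\int z_i\,d\nu=0$ for all $i\le2m$. Thus $\nu$ is within $\varepsilon/4$ of $\mu$, and $K_n(r,\nu)=-V(r)$.

By compactness of $I$ and of the set of distributions, there is $0<\tau<a^3/2$ with the following property for all $n$, $p$ and $\nu$. If
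\begin{equation}\label{nearopt}
K_n(r,\nu)\le\tau\quad\text{for all }r\in J=[\tau,1-\tau],
\end{equation}
then $\nu$ is within $\varepsilon/2$ of $\mu$, and $K_n(r,\nu)\le-a^3/2$ for all $r\notin[a,1-a]$. Take the tree of Theorem \ref{main} with accuracy $\tau$.

If $\nu$ is a mixed symmetric equilibrium, no reply to it earns more than $1/n$. Property (ii) then gives (\ref{nearopt}), so $\nu$ is within $\varepsilon$ of $\mu_{n,p}$.

For existence, restrict all trusts to $J$. Payoffs are then continuous on a compact set, so the fixed point theorem of Glicksberg (1952), applied to the best reply correspondence, gives a mixed symmetric equilibrium $\nu$ of the restricted game. Its payoff is $1/n$, and it satisfies (\ref{nearopt}). By (iii), a trust $r\notin J$ earns at most $1/n+\eta(\tau-a^3/2)<1/n$ against it. So $\nu$ is an equilibrium of the full game.

For the last assertion let every $\mu_{n,p}$ be uniform and take $\varepsilon<1/4$. Every point mass is at distance at least $1/4$ from the uniform distribution.
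\end{proof}

\subsection{A Unique Equilibrium Trust Can Depend Arbitrarily on Reliability and Group Size}

One might hope that the comparisons proved for the star return once we assume that there is a unique pure symmetric equilibrium. They do not. This is where the control of derivatives in Theorem \ref{main} is needed.

\begin{theorem}
Let $\varphi_2,\dots,\varphi_N:I\to(0,1)$ be continuous and let $\varepsilon>0$. There is a tree on which, for every $2\le n\le N$ and $p\in I$, there is exactly one pure symmetric equilibrium $\bar q$. It is strict, and $|\bar q-\varphi_n(p)|<\varepsilon$.
\end{theorem}

\begin{proof}
Choose $a>0$ so that all values $\varphi=\varphi_n(p)$ lie in $[2a,1-2a]$. Apply Theorem \ref{main} to
\[
K_n(r,q;p)=(q-\varphi)^2-(r-\varphi)^2
\]
with accuracy $\tau<\min(\varepsilon,a^2/2,1/N)$. Let $J=[\tau,1-\tau]$ and $D(r,q)=(R_n(r,q,\dots,q)-1/n)/\eta$.

If $q\notin J$, then (ii) gives $D(\varphi,q)\ge a^2-\tau>0$, so $q$ is not an equilibrium. For $q\in J$ put $G(q)=\partial_rD(r,q)|_{r=q}$. An equilibrium in $J$ must satisfy $G(q)=0$. By (i),
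\[
|G(q)+2(n-1)(q-\varphi)|\le\tau,\qquad G'(q)\le-2(n-1)+n\tau<0 .
\]
So $G$ has exactly one zero $\bar q$ in $J$, and $|\bar q-\varphi|\le\tau/2$.

By (i) again, $D(\cdot,\bar q)$ is strictly concave on $J$. Its unique maximum there is $D(\bar q,\bar q)=0$. For $r\notin J$, (iii) gives $D(r,\bar q)\le(n-1)(\tau^2/4-a^2)+\tau<0$. So $\bar q$ is a strict equilibrium.
\end{proof}

For example, there is a tree on which two Searchers use a trust above $0.99$ when $p=0.6$ and below $0.01$ when $p=0.99$. The same tree can be made to reverse this behavior each time another Searcher joins, up to any given number.

\subsection{The Incentives Need Not Be Small}

Theorem \ref{main} gives no lower bound on the scale $\eta$. If the desired trust depends only on $p$, no perturbation is needed, and the reward for adopting it does not vanish as the approximation improves.

\begin{theorem}
Let $\varphi:I\to(0,1)$ be continuous and let $\varepsilon>0$. There is a tree on which, for all $2\le n\le N$, $p\in I$ and $q\in[0,1]$,
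\[
R_n(\varphi(p),q,\dots,q)\ge\frac1n\Big(1+\frac{p\,(q-\varphi(p))^2}{10}\Big)-\varepsilon .
\]
\end{theorem}

\begin{proof}
Write $\varphi=\varphi(p)$ and $\lambda=(2-\varphi)^2/4$. Consider the contest $\Lambda=s\,h$, where
\[
h(q)=\lambda\,(1+2\ell_2)+\Big(\frac1p-\ell_1\Big)=\lambda\Big(\frac4{2-q}-1\Big)+\frac1p-q .
\]
Bernstein polynomials in the variable $y/(1+y)$ approximate $\lambda$ uniformly on $I$ by ratios $A(y)/(1+y)^m$, where $A$ has nonnegative coefficients. With such a ratio in place of $\lambda$ we have $(1+y)^mh\in\mathcal C$. Multiplying $h$ by a positive function of $p$ does not change the payoffs. So the contest is a limit of imitable ones, and is imitable.

Direct calculation gives
\[
h(q)-h(\varphi)=\frac{(q-\varphi)^2}{2-q}\ge\frac{(q-\varphi)^2}2,\qquad h(\varphi)\le1+\frac1p .
\]
Hence $t=h(\varphi)/h(q)$ satisfies $1-t\ge p(q-\varphi)^2/5$. The scores are exponential. The largest of the $n-1$ rival scores is distributed as a sum of independent exponentials of rates $h(q),2h(q),\dots,(n-1)h(q)$. Therefore
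\[
\Phi_n(\varphi,q,\dots,q)=\prod_{i=1}^{n-1}\frac i{i+t}\ge\frac1n\cdot\frac2{1+t}\ge\frac1n\Big(1+\frac{1-t}2\Big).
\]
Now apply (ii), with an accuracy below $\varepsilon$ for which $J$ contains all values of $\varphi$.
\end{proof}

\section{Conclusions}

For a lone Searcher, trees behave much like stars. For competing Searchers they can approximate, up to scale, every smooth symmetric zero-sum game. The existence of a pure symmetric equilibrium, the inequality $\bar q>p$ and the increase of $\bar q$ with $p$ are therefore all properties of the star that fail on trees. Nor is there a group size, independent of the tree, beyond which trust must decrease. What does carry over is the limit: on a fixed tree, pure symmetric equilibria can only tend to probability matching.

Our trees are very large. Their degrees are unbounded and vary greatly from node to node, and they depend on $N$, on $I$ and on the accuracy required. A positive extension of the results of Alpern and Broom must restrict the class of trees. Bounded degree, equal degrees at all branch nodes, and bounded depth are natural restrictions to try, and our construction does not settle any of these cases.

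\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akin, E. (2019). Generalized intransitive dice: mimicking an arbitrary tournament. arXiv:1901.09477.
\item Alpern, S. (2023). The faulty GPS problem: shortest time paths in networks with unreliable directions. Cited from the preprint version, arXiv:2111.09093.
\item Alpern, S. and Broom, M. (2026). Competitive search with a faulty satnav (GPS): when probability matching is rational. arXiv:2605.19440.
\item Alpern, S. and Howard, J. V. (2017). Winner-take-all games: the strategic optimisation of rank. \textit{Operations Research} 65.
\item Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \textit{Mathematics of Operations Research} 5.
\item Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2016). Searching trees with permanently noisy advice: walking and query algorithms. arXiv:1611.01403.
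\item Debreu, G. (1974). Excess demand functions. \textit{Journal of Mathematical Economics} 1.
\item Duvocelle, B., Flesch, J., Staudigl, M. and Vermeulen, D. (2020). A competitive search game with a moving target. arXiv:2008.12032.
\item Freidlin, M. I. and Wentzell, A. D. (1984). \textit{Random Perturbations of Dynamical Systems}. Springer.
\item Gale, D. and Gross, O. (1958). A note on polynomial and separable games. \textit{Pacific Journal of Mathematics} 8.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proceedings of the American Mathematical Society} 3.
\item Glicksberg, I. L. and Gross, O. (1951). Continuous games with given unique solutions. RAND Research Memorandum RM-620.
\item Korman, A. and Rodeh, Y. (2018). Multi-round cooperative search games with multiple players. arXiv:1811.01270.
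\item Lyons, R. and Pemantle, R. (1992). Random walk in a random environment and first-passage percolation on trees. \textit{Annals of Probability} 20.
\item Moon, J. W. and Moser, L. (1967). Generating oriented graphs by means of team comparisons. \textit{Pacific Journal of Mathematics} 21.
\item Nakai, T. (1986). A search game with one object and two searchers. \textit{Journal of Applied Probability} 23.
\item Sah, A. and Sawhney, M. (2023). The intransitive dice kernel. arXiv:2302.11293.
\item Solomon, F. (1975). Random walks in a random environment. \textit{Annals of Probability} 3.
\end{list}

\end{document}
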